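# Sharp Dimension and Network Dependence of Distributed Zeroth-Order Incremental Variance Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed ZIVR (Zhang and Tang, 2026) minimizes a strongly convex composite finite sum over a network of $n$ agents. Each iteration uses four function values per agent and one neighbor exchange. Up to a logarithm, its iteration bound is $md+d\kappa+\chi$, where $d$ is the dimension, $m$ the number of components per agent, $\kappa$ the condition number, and $\chi$ the inverse spectral gap. We ask how much of the factor $d$ an agent must pay when its neighbors probe independent random directions. For the published method we prove that the bound is tight on every network, because the proximal step can turn directional noise into drift. If the proximal parameter is decoupled from the stepsize, or if there is no regularizer, the complexity drops to $md+D\kappa+\sqrt{\kappa\chi}$. Here $D$ is of order $d/n+d^{2/3}$ on paths, $d/n+\sqrt{d\log d}$ on two-dimensional tori, and $d/n+\sqrt d$ on expanders. We prove matching lower bounds for the method on these and on all vertex-transitive networks. Outer momentum gives $md+\sqrt{mdD\kappa}+\sqrt{\kappa\chi}$ at the same cost per iteration. With exact gradients, our analysis improves the $\kappa+\chi$ bound of plain exact diffusion to the tight order $\kappa+\sqrt{\kappa\chi}$.

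## 1 Introduction

Suppose that $n$ agents, each holding $m$ smooth functions, wish to solve

$$
\min_{x\in\mathbb R^d}\ h(x):=\frac1n\sum_{i=1}^n\frac1m\sum_{j=1}^m f_{i,j}(x)+\psi(x),\tag{1}
$$

where the convex regularizer $\psi$ is known to all. An agent can evaluate its own functions, but not their gradients, and can send messages only along the edges of a graph.

Zhang and Tang [1] recently introduced Distributed ZIVR for this problem. Every agent keeps a table of estimated component gradients and updates it along one random direction at a time. The resulting estimator drives a proximal form of exact diffusion. The method needs

$$
\widetilde{\mathcal O}\big((md+d\kappa+\chi)\log(1/\epsilon)\big)\tag{2}
$$

iterations. The term $md$ is the time needed to refresh the table. The term $d\kappa$ comes from the stepsize $\Theta(1/(dL))$, which compensates for the variance of one random direction. The term $\chi$ is the relaxation time of gossip.

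This stepsize is the one that an isolated agent would use. The network, however, probes $n$ directions per iteration, and gossip averages their errors. *How much of the factor $d$ does an agent really have to pay, and which property of the graph decides this?*

**Challenges.** Three effects make the question harder than dividing a variance by $n$.

- Averaging takes time. Noise that has not yet spread changes the local gradients and so generates new noise.
- The correction step of exact diffusion makes disagreement oscillate. Bounds on the contraction of the mixing matrix do not capture this.
- Each agent applies a nonlinear proximal map before its noise has been averaged. Centered noise can then become a bias that is common to all agents.

### 1.1 Main Contributions

We define a number $D\le d$, the *dimension factor* of the network, and prove the following.

1. **A faster rate at the same cost per iteration.** With proximal parameter $1/L$, the method is stable for stepsizes up to order $1/(DL)$. It needs $\widetilde{\mathcal O}((md+D\kappa+\sqrt{\kappa\chi})\log(1/\epsilon))$ iterations (Theorem 1). The data may be arbitrarily heterogeneous, and no Chebyshev mixing is used. For $\psi=0$, this is a result about the unchanged algorithm of [1].

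2. **Matching lower bounds.** No constant stepsize gives the method a better rate on paths, expanders, or any vertex-transitive network (Theorem 2). For the proximal step used in [1], the bound (2) is tight on every network (Theorem 3). A single cone constraint makes that version diverge at all stepsizes above $400/(dL)$, however many agents take part.

3. **Acceleration.** An outer momentum loop replaces $D\kappa$ by $\sqrt{mdD\kappa}$. It still uses four function values and one exchange per iteration (Theorem 4).

4. **A first-order consequence.** Exact diffusion, with only its stepsize tuned, needs $\widetilde{\mathcal O}((\kappa+\sqrt{\kappa\chi})\log(1/\epsilon))$ iterations (Corollary 2).

### 1.2 Related Works

**Zeroth-order variance reduction.** The estimator and table that we use are those of [1, 2]. We also follow [1] in treating finite differences as a perturbation of an exact update. On one machine with $N$ components, ZIVR [2] needs $\widetilde{\mathcal O}(d(N+\kappa)\log(1/\epsilon))$ function values. The later ZO-AIVR [3] replaces $\kappa$ by $\sqrt{N\kappa}$.

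When a server averages exactly, independent coordinate sampling is known to divide the dimension overhead by $n$ [4]. A speedup in $n$ can also be obtained by inserting full finite-difference gradients into first-order methods with inner consensus loops, such as [5]. That approach gives up both the constant batch and the single exchange.

**Topology beyond the spectral gap.** The closest work to our treatment of noise is by Vogels, Hendrikx and Jaggi [6]; see also [7]. They show that decentralized SGD admits larger stepsizes, governed by an *effective number of neighbors*. They solve an isotropic quadratic model exactly and relate this number to the spectral dimension of the graph. Our function $1/q(t)$ is a variant of their quantity, and the idea of measuring errors in a locally averaged norm is theirs. Decentralized SGD retains an error floor on heterogeneous data. We treat an exactly convergent method, with a correction variable, a table and a regularizer.

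**Rates of exact diffusion.** To our knowledge, the best previous bound for exact diffusion [8], NIDS [9] and EXTRA is of order $\kappa+\chi$ [9, 10, 11]. The order $\sqrt{\kappa\chi}$ is optimal for communication in the worst case over graphs [12]. It is attained with momentum [12, 13], and square-root behavior is also known for ADMM on averaging problems [14]. Exact rates for two gradient-tracking methods were recently derived in [15]. Lyapunov functions with primal–dual cross terms appear, for example, in [16].

**Normal maps.** Decoupling the proximal parameter from the stepsize amounts to using Robinson's normal map [17]. Huang, Pu and Nedić [18] combined this map with exact diffusion to avoid the bias of stochastic proximal steps. They proved sublinear rates for nonconvex problems. Algorithm 1 is their recursion driven by the estimator of [1]. Our contribution is its sharp linear rate and the separation from the ordinary proximal step. The outer loop is Catalyst [19], which was applied to EXTRA in [11].

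**Table 1.** Costs with logarithms omitted. The second row assumes $W\succeq0$.

| Method | Function values per agent | Communication rounds |
|---|---|---|
| Distributed ZIVR [1] | $md+d\kappa+\chi$ | same |
| Distributed ZIVR–Cheb [1] | $md+d\kappa$ | $md+d\kappa+\sqrt{d(m+\kappa)\chi}$ |
| ZO-AIVR [3], a single agent | $md+d\sqrt{m\kappa}$ | – |
| **Algorithm 1, $\eta=1/L$** | $md+D\kappa+\sqrt{\kappa\chi}$ | same |
| **Algorithm 2** | $md+\sqrt{mdD\kappa}+\sqrt{\kappa\chi}$ | same |

### 1.3 Notations

Local vectors are stacked as the rows of $n\times d$ matrices. Norms and inner products are Euclidean or Frobenius. For a real matrix $P\succeq0$ and a possibly complex matrix $\Gamma$, we set $\|\Gamma\|_P^2=\operatorname{tr}(\overline\Gamma^\top P\Gamma)$. The symbol $\top$ never includes conjugation. The unit sphere of $\mathbb R^d$ is $\mathbb S_d$, and $e_1$ is the first basis vector. The notation $\widetilde{\mathcal O}$ hides logarithms of the parameters and of the initial error.

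## 2 Problem Formulation

Let $n,d\ge2$, $f_i=\frac1m\sum_jf_{i,j}$ and $f=\frac1n\sum_if_i$. We work under the assumptions of [1], with local sums of equal size.

**Assumption 1.** The graph is connected and undirected. Its mixing matrix $W=[w_{i\ell}]$ is symmetric, nonnegative and stochastic, with $\lambda_{\min}(W)>-1$. The positive off-diagonal entries of $W$ correspond exactly to the edges.

**Assumption 2.** Every $f_{i,j}$ is convex and $L$-smooth, and every $f_i$ is $\mu$-strongly convex. The function $\psi$ is proper, closed and convex.

Let $x^*$ be the solution of (1), and put $X^*=\mathbf 1(x^*)^\top$. Define

$$
\kappa=\frac L\mu,\qquad A=\frac{I+W}2,\qquad B=I-A,\qquad \chi=\frac1{\lambda_2(B)},
$$

where $\lambda_2(B)$ is the smallest positive eigenvalue of $B$. Then $0\prec A\preceq I$ and $A_{ii}\ge\frac12$. We write $a$ and $b=1-a$ for the eigenvalues of $A$ and $B$ on a common eigenvector.

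For $0<t\le1$, let

$$
Q_t=tA(tA+B)^{-1},\qquad q(t)=\max_i[Q_t]_{ii},\qquad \bar q(t)=\frac1n\operatorname{tr}Q_t .
$$

Since $Q_t=\sum_{k\ge1}t(1-t)^{k-1}A^k$, its diagonal consists of return probabilities of the lazy walk after about $1/t$ steps. Its eigenvalues $ta/(ta+b)$ lie in $[ta,1]$ and are continuous and nondecreasing in $t$. Hence $q$ and $\bar q$ are continuous and nondecreasing, and

$$
\max\{1/n,\ t/2\}\le\bar q(t)\le q(t)\le1.\tag{3}
$$

**Definition 1 (Dimension factor).** $D$ and $\bar D$ are the unique solutions in $[1,d]$ of

$$
D=d\,q(1/D),\qquad \bar D=d\,\bar q(1/\bar D).
$$

Thus $D$ is the dimension divided by the number of agents over which noise spreads in $D$ iterations.

**Proposition 1.** Let $w_{\min}$ be the smallest edge weight. On every network,

$$
\max\Big\{\frac dn,\sqrt{\frac d2}\Big\}\le\bar D\le D\le2\max\Big\{\frac dn,\ \min\Big\{\frac{d^{2/3}}{w_{\min}^{1/3}},\sqrt{d\chi}\Big\}\Big\}.
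$$

If $W$ is invariant under a transitive group of permutations, then $D=\bar D$. For the following networks, with Metropolis weights on paths and tori, both $D$ and $\bar D$ have the order shown.

| Network | Order of $D$ and $\bar D$ |
|---|---|
| Path or cycle | $d/n+d^{2/3}$ |
| Torus $\mathbb Z_N^2$ | $d/n+\sqrt{d\log d}$ |
| Torus $\mathbb Z_N^r$ with fixed $r\ge3$, or any family with $\chi=\mathcal O(1)$ | $d/n+\sqrt d$ |

The proof is in Appendix A.2. In particular, $D=\mathcal O(d/n+d^{2/3})$ on all graphs of bounded degree with Metropolis weights.

## 3 The Algorithm

### 3.1 Estimator and Tracking Recursion

For $u\in\mathbb S_d$ and a radius $\beta>0$, let

$$
\widehat\nabla_uf_{i,j}(x)=\frac{f_{i,j}(x+\beta u)-f_{i,j}(x)}\beta\,u .
$$

For $\beta=0$, the same symbol denotes the limit $uu^\top\nabla f_{i,j}(x)$.

> **Algorithm 1** (at agent $i$)
>
> **Parameters:** stepsize $\gamma$, proximal parameter $\eta$, radius $\beta$.
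>
> **Initialize:** deterministic $\zeta_i^0,s_{i,1}^0,\dots,s_{i,m}^0\in\mathbb R^d$, and $y_i^0=0$.
>
> For $k=0,1,\dots$:
>
> 1. Set $x_i^k=\operatorname{prox}_{\eta\psi}(\zeta_i^k)$.
> 2. Draw $(j,u)$ and $(j',u')$ uniformly from $\{1,\dots,m\}\times\mathbb S_d$. All draws are independent, also across agents.
> 3. Set $g_i^k=\frac1m\sum_ls_{i,l}^k+d\,\big(\widehat\nabla_uf_{i,j}(x_i^k)-uu^\top s_{i,j}^k\big)$.
> 4. Set $s_{i,j'}^{k+1}=s_{i,j'}^k+\widehat\nabla_{u'}f_{i,j'}(x_i^k)-u'u'^\top s_{i,j'}^k$, and keep the other entries.
> 5. Set $v_i^k=\zeta_i^k-\gamma\big(g_i^k+(\zeta_i^k-x_i^k)/\eta\big)$.
> 6. Set $\zeta_i^{k+1}=\sum_\ell A_{i\ell}(v_\ell^k-y_\ell^k)$ and $y_i^{k+1}=v_i^k-\zeta_i^{k+1}$.

Step 6 preserves $\sum_iy_i^k=0$. Eliminating $y$ gives, in stacked form,

$$
\zeta^1=AV^0,\qquad \zeta^{k+1}=A(\zeta^k+V^k-V^{k-1}).\tag{4}
$$

If $\eta=\gamma$, then $v_i^k=x_i^k-\gamma g_i^k$, and Algorithm 1 is the unit-batch Distributed ZIVR of [1]. If $\psi=0$, then $x_i^k=\zeta_i^k$, and $\eta$ has no effect.

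### 3.2 Outer Momentum

Let $\kappa_0=md/D\ge1$. When $\kappa>\kappa_0$, put $\lambda=L/\kappa_0$ and $\theta=\sqrt{\mu/(\mu+\lambda)}$.

> **Algorithm 2**
>
> Let $X_0=X_{-1}$ be the initial proximal points. At stage $r=0,1,\dots$:
>
> 1. Form the centers $C_r=X_r+\frac{1-\theta}{1+\theta}(X_r-X_{r-1})$, with rows $c_{r,i}$.
> 2. From the current state $(\zeta,y,s)$, run $K$ iterations of Algorithm 1 on the components $f_{i,j}+\frac\lambda2\|\cdot-c_{r,i}\|^2$.
> 3. Let $X_{r+1}$ be the resulting proximal points.

The centers are computed locally, and the table is never reset.

## 4 Convergence Result

Assumptions 1 and 2 hold throughout. Define the initial error

$$
\begin{aligned}
\mathcal R_0={}&\frac1{\gamma L}\sum_i\Big\|\zeta_i^0-x^*+\frac{\nabla f(x^*)}L\Big\|^2+\frac{\gamma\chi}L\sum_i\|\nabla f_i(x^*)-\nabla f(x^*)\|^2\\
&+\frac d{L^2}\sum_{i,j}\|s_{i,j}^0-\nabla f_{i,j}(x^*)\|^2 .
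\end{aligned}
$$

**Theorem 1 (Convergence rate).** Let $\eta=1/L$, $\beta\ge0$ and $0<\gamma L\le1/(32D)$. Set

$$
\tau=\min\Big\{\frac{\gamma\mu}{66},\ \frac1{66\,\gamma L\chi},\ \frac1{2md}\Big\}.
$$

Then, for all $k\ge0$, Algorithm 1 satisfies

$$
\mathbb E\|X^k-X^*\|^2\le(1-\tau)^k\,\mathcal R_0+\frac{nd^2\beta^2}{8\tau^2}.
$$

The network term in $\tau$ improves as the stepsize decreases. Balancing it against $\gamma\mu$ gives the square root in the next result.

**Corollary 1 (Oracle and communication costs).** Choose $\gamma L=\min\{1/(32D),\sqrt{\kappa/\chi}\}$ and $\beta^2\le4\epsilon\tau^2/(nd^2)$. Then $\mathbb E\|X^k-X^*\|^2\le\epsilon$ after

$$
\mathcal O\Big(\big(md+D\kappa+\sqrt{\kappa\chi}\big)\log(2+\mathcal R_0/\epsilon)\Big)
$$

iterations. Each iteration costs four function values per agent and one communication round.

**Corollary 2 (Exact diffusion).** Replace steps 2–4 by $g_i^k=\nabla f_i(x_i^k)$. Choose $\eta=1/L$ and $\gamma L=\min\{1/8,\sqrt{\kappa/\chi}\}$. Then $\widetilde{\mathcal O}((\kappa+\sqrt{\kappa\chi})\log(1/\epsilon))$ iterations suffice.

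For $\psi=0$, Corollary 2 concerns the classical method of [8, 9]. When $\chi\ge\kappa$, it attains the order of the communication lower bound in [12] without added momentum.

To state the lower bounds, fix $W,m,d,L,\mu$ and let $\beta=0$. Define the worst-case rate

$$
\varrho(\gamma,\eta)=\sup\ \limsup_{k\to\infty}\big(\mathbb E\|X^k-X^*\|^2\big)^{1/k},
$$

where the supremum is over all admissible problems and initializations.

**Theorem 2 (Lower bound).** For all $\gamma,\eta>0$,

$$
\varrho(\gamma,\eta)\ge1-\min\Big\{2\gamma\mu,\ \frac4{\gamma L\chi},\ \frac2{md}\Big\}.
$$

Moreover, $\varrho(\gamma,\eta)\ge1$ whenever $\gamma L>24/\bar D$. Both claims already hold for quadratic problems with $\psi=0$.

**Theorem 3 (The ordinary proximal step).** Let $\eta=\gamma$.

(a) Let $d\ge25$ and $f_{i,j}(x)=\frac L2\|x\|^2$, and let $\psi$ be the indicator of

$$
\mathcal K=\big\{(x_1,x_\perp)\in\mathbb R\times\mathbb R^{d-1}:\ \|x_\perp\|\le24\,x_1/\sqrt d\,\big\}.
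$$

Start from $\zeta_i^0=e_1$ and $s_{i,j}^0=0$. On every network, for every $\beta\ge0$ and every $\gamma\ge400/(dL)$,

$$
\mathbb E\|X^k-X^*\|^2\ge n(1+1/d)^{2k}.
$$

(b) For every $\gamma>0$, we have $\varrho(\gamma,\gamma)\ge1-8/\chi$.

**Corollary 3 (Sharp complexities).** Let $\mathcal N$ be the infimum of $1/(1-\varrho)$ over the stepsizes with $\varrho<1$. On every network, up to absolute constants,

$$
\begin{aligned}
\eta=\gamma:&\qquad \mathcal N\asymp md+d\kappa+\chi,\\
\eta=1/L:&\qquad md+\bar D\kappa+\sqrt{\kappa\chi}\ \lesssim\ \mathcal N\ \lesssim\ md+D\kappa+\sqrt{\kappa\chi}.
\end{aligned}
$$

**Theorem 4 (Accelerated rate).** Let $\kappa>\kappa_0$. In Algorithm 2, choose $\eta,\gamma,\tau$ as in Theorem 1 and Corollary 1, with $(2L,\lambda)$ in place of $(L,\mu)$. Let $K=\lceil\frac2\tau\log\frac{800}{\theta^2\sqrt\tau}\rceil$ and $\beta^2\le\epsilon\theta^4\tau^2/(1024nd^2)$. Then $\mathbb E\|X_r-X^*\|^2\le\epsilon$ after a total of

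$$
\widetilde{\mathcal O}\Big(\big(md+\sqrt{mdD\kappa}+\sqrt{\kappa\chi}\big)\log(1/\epsilon)\Big)
$$

iterations of Algorithm 1. For $\kappa\le\kappa_0$, Corollary 1 already gives this bound.

**Remark 1 (Several exchanges per iteration).** The proofs of Theorems 1 and 4 apply to any symmetric $A$ with $0\preceq A\preceq I$ and $\ker(I-A)=\operatorname{span}(\mathbf 1)$. They also allow any $D\in[1,d]$ with $d\,q(1/D)\le D$.

Take for $A$ a squared Chebyshev polynomial in $W$ of degree $\mathcal O(\sqrt\chi\log n)$, with eigenvalues in $[0,1/n]$ on $\mathbf 1^\perp$. Then $Q_t\preceq A$ gives $q\le2/n$, so $D=\max\{1,2d/n\}$ is admissible. For $n\le d$, the whole network then uses $d(nm+\kappa)$ function values, or $d(nm+\sqrt{nm\kappa})$ with momentum, up to logarithms. These are the centralized bounds of [2, 3] for all $nm$ components.

## 5 Convergence Analysis

We first write the tracking recursion as multiplication by a complex matrix. A weighted norm then accounts for the averaging of noise, and a second quadratic form accounts for the rotation. The lower bounds come from explicit instances. Lemmas 1–3 are proved in Appendix A.1.

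### 5.1 Proof Setup and Auxiliary Lemmas

Divide the functions, the regularizer and the table by $L$, and multiply $\gamma$ and $\eta$ by $L$. This does not change $x,\zeta,y$. We therefore assume that

$$
L=1,\qquad \mu=1/\kappa,\qquad \gamma=t,
$$

and we put $\sigma=1/(md)$. In Sections 5.1–5.3, $\eta=1$.

Define the reference state by

$$
\zeta_i^*=x^*-\nabla f(x^*),\qquad y_i^*=t\big(\nabla f(x^*)-\nabla f_i(x^*)\big),\qquad s_{i,j}^*=\nabla f_{i,j}(x^*).\tag{5}
$$

Optimality gives $\operatorname{prox}_\psi(\zeta_i^*)=x^*$.

Fix a state with $\sum_iy_i=0$. A superscript $+$ marks the next iterate, and expectations are over one iteration. Let $\Delta$ and $\Xi$ have rows $\nabla f_i(x_i)-\nabla f_i(x^*)$ and $\xi_i=g_i-\nabla f_i(x_i)$, respectively. Put

$$
\begin{gathered}
Z=\zeta-\zeta^*,\qquad R=Z-(X-X^*),\qquad F=\Delta+R,\\
S=\langle X-X^*,\Delta\rangle+\|R\|^2,\qquad T=\frac1m\sum_{i,j}\|s_{i,j}-s_{i,j}^*\|^2 .
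\end{gathered}
$$

**Lemma 1 (Complex representation).** With $B^\dagger$ the pseudoinverse of $B$, let

$$
\tilde Y=(AB^\dagger)^{1/2}(Y-Y^*),\qquad \Gamma=Z+\mathrm i\tilde Y,\qquad U=A+\mathrm i(AB)^{1/2}.
$$

Then $\Gamma^+=U\big(\Gamma-t(F+\Xi)\big)$. The eigenvalue $\upsilon=a+\mathrm i\sqrt{ab}$ of $U$ satisfies $|\upsilon|^2=a$ and $|\upsilon^2-1|\ge\sqrt b$.

**Lemma 2 (Normal-map estimates).** We have

$$
\langle Z,F\rangle\ge\frac S2,\qquad\|F\|^2\le2S,\qquad\|Z\|^2\le2\kappa S,\qquad\frac1m\sum_{i,j}\|\nabla f_{i,j}(x_i)-s_{i,j}^*\|^2\le S .
$$

**Lemma 3 (Sampling estimates).** Let $\beta=0$, $\delta_{i,j}=\nabla f_{i,j}(x_i)-s_{i,j}$ and $\bar\delta_i=\frac1m\sum_j\delta_{i,j}$. For any $\eta$, the $\xi_i$ are independent and centered, and

$$
(d-1)\|\bar\delta_i\|^2\le\mathbb E\|\xi_i\|^2\le\frac dm\sum_j\|\delta_{i,j}\|^2,\qquad \mathbb Es_{i,j}^+=s_{i,j}+\sigma\delta_{i,j}.\tag{6}
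$$

For $\eta=1$ and every $Q\succeq0$,

$$
\mathbb E\|\Xi\|_Q^2\le2d\,(\max_iQ_{ii})(S+T),\qquad\mathbb ET^+\le(1-\sigma)T+\sigma S.\tag{7}
$$

### 5.2 Contraction with Exact Directional Derivatives

Let $t\le1/8$. Put $P=8t(8tA+B)^{-1}$ and $Q=AP=Q_{8t}$. Inspecting eigenvalues gives

$$
8tI\preceq P\preceq I,\qquad 0\preceq Q\preceq P,\qquad P-Q=8t(I-Q).\tag{8}
$$

Let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp$. Let $M$ equal $(U^2-I)^{-1}$ on $\mathbf 1^\perp$ and vanish on $\mathbf 1$, so that $MU^2=M+\Pi$. Define

$$
\begin{gathered}
H(\Gamma)=\operatorname{Re}\operatorname{tr}(\Gamma^\top PM\Gamma),\qquad \nu=\frac1{32}\min\Big\{\frac t\kappa,\frac1{t\chi}\Big\},\\
\mathcal V=\|\Gamma\|_P^2+\nu H(\Gamma),\qquad \Phi=\mathcal V+\frac t{4\sigma}T .
\end{gathered}
$$

The matrices $P,Q,U,M$ are diagonal in one real orthonormal basis. Lemma 1 and the Cauchy–Schwarz inequality therefore give

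$$
|H(\Gamma)|\le\sqrt\chi\,\|\Gamma\|_P^2,\qquad|\operatorname{tr}(\Gamma_1^\top PMU^2\Gamma_2)|\le\sqrt\chi\,\|\Gamma_1\|_Q\|\Gamma_2\|_Q.\tag{9}
$$

A minimum is at most a geometric mean, so $\nu\sqrt\chi\le1/32$. Consequently,

$$
\tfrac{31}{32}\|\Gamma\|_P^2\le\mathcal V\le\tfrac{33}{32}\|\Gamma\|_P^2.\tag{10}
$$

**Lemma 4 (Contraction).** If $\beta=0$ and $t\le1/(32D)$, then $\mathbb E\Phi^+\le(1-\tau)\Phi$.

*Proof.* We first estimate the weighted norm. Since $|\upsilon|^2=a$, Lemma 1 gives $\|\Gamma^+\|_P^2=\|\Gamma-t(F+\Xi)\|_Q^2$. Expanding and using (8), we get

$$
\mathbb E\|\Gamma^+\|_P^2=\|\Gamma\|_P^2-8t\|\Gamma\|_{I-Q}^2-2t\langle Z,F\rangle+2t\langle Z,(I-Q)F\rangle+t^2\,\mathbb E\|F+\Xi\|_Q^2 .
$$

By Young's inequality, the fourth term is at most $8t\|Z\|_{I-Q}^2+\frac t8\|F\|^2$. Lemma 2 now yields

$$
\mathbb E\|\Gamma^+\|_P^2\le\|\Gamma\|_P^2-\tfrac34tS+t^2\,\mathbb E\|F+\Xi\|_Q^2.\tag{11}
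$$

We next estimate $H$. The identity $MU^2=M+\Pi$ gives

$$
\begin{aligned}
\mathbb EH(\Gamma^+)={}&H(\Gamma)+\operatorname{Re}\operatorname{tr}(\Gamma^\top P\Pi\Gamma)-2t\operatorname{Re}\operatorname{tr}(\Gamma^\top PMU^2F)\\
&+t^2\,\mathbb E\operatorname{Re}\operatorname{tr}\big((F+\Xi)^\top PMU^2(F+\Xi)\big).
\end{aligned}
$$

Since $\Pi\tilde Y=\tilde Y$, the second term equals $\|\Pi Z\|_P^2-\|\tilde Y\|_P^2$, which is at most $2\|Z\|^2-\|\Gamma\|_P^2$. By (9), the third term is at most

$$
2t\sqrt\chi\,\|\Gamma\|_P\|F\|\le\tfrac12\|\Gamma\|_P^2+2t^2\chi\|F\|^2 .
$$

Applying (9) to the last term and then using Lemma 2, we obtain

$$
\mathbb EH(\Gamma^+)\le H(\Gamma)-\tfrac12\|\Gamma\|_P^2+4(\kappa+t^2\chi)S+t^2\sqrt\chi\,\mathbb E\|F+\Xi\|_Q^2.\tag{12}
$$

The definition of $\nu$ gives $4\nu(\kappa+t^2\chi)\le t/4$. Add $\nu$ times (12) to (11), and use (10), $\nu\sqrt\chi\le1$ and $\|F\|^2\le2S$. This gives

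$$
\mathbb E\mathcal V^+\le\Big(1-\frac{16}{33}\nu\Big)\mathcal V-\Big(\frac t2-4t^2\Big)S+2t^2\,\mathbb E\|\Xi\|_Q^2.\tag{13}
$$

So far we have used only $t\le1/8$.

Now let $t\le1/(32D)$. Then $4t^2\le t/8$ and $d\,q(8t)\le d\,q(1/D)\le D$. By (7), the last term of (13) is at most $4t^2D(S+T)\le\frac t8(S+T)$. Hence

$$
\mathbb E\mathcal V^+\le\Big(1-\frac{16}{33}\nu\Big)\mathcal V-\frac t4S+\frac t8T .
$$

Adding $t/(4\sigma)$ times the table estimate in (7) cancels $S$:

$$
\mathbb E\Phi^+\le\Big(1-\frac{16}{33}\nu\Big)\mathcal V+\Big(1-\frac\sigma2\Big)\frac t{4\sigma}T\le(1-\tau)\Phi .\qquad\blacksquare
$$

### 5.3 Proof of Theorem 1 and Corollaries 1 and 2

The function $\Phi$ is a nonnegative quadratic form in the difference between the state and the reference state. Let $\|\cdot\|_\star$ be the seminorm $\sqrt{\Phi/(7t)}$ on such differences. It depends only on $A,t,\kappa,m,d$. By (8), (10) and nonexpansiveness of the proximal map,

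$$
\|X-X^*\|^2\le\|Z\|^2\le\Phi/(7t).\tag{14}
$$

In the other direction,

$$
\Phi\le\tfrac{33}{32}\big(\|Z\|^2+\chi\|Y-Y^*\|^2\big)+\tfrac14tmd\,T.\tag{15}
$$

Smoothness gives $\|\widehat\nabla_uf_{i,j}(x)-uu^\top\nabla f_{i,j}(x)\|\le\beta/2$. Compare the updates with radii $\beta$ and $0$, from the same state and with the same samples. Each $g_i$ changes by at most $d\beta/2$, and one table entry per agent changes by at most $\beta/2$. By Lemma 1 and (10), the squared $\|\cdot\|_\star$-distance between the two new states is at most

$$
\frac1{7t}\Big(\frac{33}{128}t^2nd^2\beta^2+\frac1{16}tnd\beta^2\Big)\le\frac{nd^2\beta^2}{64}.
$$

Let $r_k=(\mathbb E\Phi^k/(7t))^{1/2}$. Lemma 4 and Minkowski's inequality give $r_{k+1}\le\sqrt{1-\tau}\,r_k+\sqrt n\,d\beta/8$. Therefore

$$
r_k\le(1-\tau)^{k/2}r_0+\frac{\sqrt n\,d\beta}{4\tau}.\tag{16}
$$

This holds from every initial state with $\sum_iy_i=0$. For $Y^0=0$, (15) gives $2r_0^2\le\mathcal R_0$. Squaring (16) and using (14) proves Theorem 1.

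The stepsize in Corollary 1 satisfies $\kappa/t\le32D\kappa+\sqrt{\kappa\chi}$ and $t\chi\le\sqrt{\kappa\chi}$, which proves that corollary.

For Corollary 2, put $\Xi=0$ in (13). For $t\le1/8$, this gives $\mathcal V^+\le(1-\frac{16}{33}\nu)\mathcal V$. The stated stepsize makes $1/\nu=\mathcal O(\kappa+\sqrt{\kappa\chi})$, and (14) also holds with $\mathcal V$ in place of $\Phi$. $\blacksquare$

### 5.4 Proof of Theorem 2

Here $\psi=0$, so $X^k=\zeta^k$. Expectations are now over the whole run.

**Curvature.** For $f_{i,j}=\frac c2\|x\|^2$, the expected network average is multiplied by $1-tc$ at each iteration. Taking $c=1/\kappa$ gives $\varrho\ge1-2t/\kappa$. Taking $c=1$ gives $\varrho\ge1$ for $t\ge2$. We may therefore assume $t<2$.

**Network.** Let $\phi$ be a unit eigenvector of $B$ with eigenvalue $b=1/\chi$. Take $f_{i,j}=\frac12\|x-\phi_ie_1\|^2$ and $\zeta^0=0$, so that $x^*=0$. By (4), the sequence $\omega_k=\phi^\top\mathbb E[X^k]e_1$ has $\omega_0=0$ and $\omega_1=at\ne0$. It obeys the linear recurrence with characteristic polynomial

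$$
p_a(z)=z^2-a(2-t)z+a(1-t)=bz^2+a(z-1)^2+at(z-1).\tag{17}
$$

Since $\sum_k\omega_kz^{-k}=\omega_1z/p_a(z)$, the quantity $\limsup|\omega_k|^{1/k}$ is the largest modulus of a root of $p_a$.

Now $p_a(1-y)=y^2-(2b+at)y+b$. Its roots have sum at least $t$ and product $b$, so one of them has $|y|\le2b/t$. Jensen's inequality gives $\varrho\ge1-4/(t\chi)$.

These two arguments also apply with exact gradients. Thus Corollary 2 is tight on every network.

**Table.** Take $f_{i,j}=\frac12\|x\|^2$, $\zeta^0=0$ and $s_{i,j}^0=e_1$. With $X^{-1}=\Xi^{-1}=0$, equations (4) and (6) give

$$
\begin{aligned}
X^{k+1}&=A\big((2-t)X^k-(1-t)X^{k-1}\big)-tA(\Xi^k-\Xi^{k-1}),\\
\bar\delta^{k+1}&=(1-\sigma)\bar\delta^k+X^{k+1}-X^k+N^k,
\end{aligned}\tag{18}
$$

where $N^k$ is the centered noise of step 4. Given the past, all rows of $\Xi^k$ and $N^k$ are independent and centered. Hence $\mathbb EX^k=0$ and $\mathbb E\bar\delta_i^k=-(1-\sigma)^ke_1$. Using $[A^2]_{ii}\ge\frac14$ and (6), we find

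$$
\mathbb E\|X^{k+1}\|^2\ge\frac{t^2}4\sum_i\mathbb E\|\xi_i^k\|^2\ge\frac{nt^2}4(1-\sigma)^{2k}.\tag{19}
$$

Thus $\varrho\ge1-2\sigma$.

**Stability.** Keep the last instance and suppose that $\varrho<1$. By (19) and (6), each sum $\Sigma_i=\sum_k\mathbb E\|\xi_i^k\|^2$ is finite and positive. Solving (18) gives

$$
\bar\delta^k=(1-\sigma)^k\bar\delta^0+\sum_{r=1}^kG_r\,\Xi^{k-r}+\sum_{r=1}^k(1-\sigma)^{r-1}N^{k-r}.
$$

Here each $G_r$ is a real polynomial in $A$, and $G_1=-tA$. The eigenvalues of $\sum_rG_rz^{-r}$ are

$$
\frac{z-1}{z-1+\sigma}\,\Lambda_a(z),\qquad\text{where}\quad \Lambda_a(z)=-\frac{ta(z-1)}{p_a(z)}.
$$

Distinct noise rows are uncorrelated. Summing the lower bound in (6) over time therefore gives

$$
\Sigma_i\ge(d-1)\sum_\ell\sum_{r\ge1}[G_r]_{i\ell}^2\,\Sigma_\ell .
$$

Divide by $\Sigma_i$ and sum over $i$. Since $G_r$ is symmetric and $\Sigma_\ell/\Sigma_i+\Sigma_i/\Sigma_\ell\ge2$, we obtain

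$$
n\ge(d-1)\sum_{r\ge1}\|G_r\|^2.\tag{20}
$$

If $t>1$, the term $r=1$ gives $(d-1)t^2\le4$, and hence $t\le8/d\le8/\bar D$.

Now let $t\le1$, and write $\oint$ for the mean over the unit circle. If $z^2-c_1z+c_0$ is real with both roots inside the circle, the Yule–Walker equations give

$$
\oint\frac{|z-1|^2}{|z^2-c_1z+c_0|^2}=\frac2{(1-c_0)(1+c_0+c_1)}.
$$

For $b>0$, this applies to $p_a$, because $p_a(\pm1)>0$ and $0\le p_a(0)<1$. Thus

$$
\oint|\Lambda_a|^2=\frac{2t^2a^2}{(ta+b)\big(1+a(3-2t)\big)}\ge\frac{ta}2\cdot\frac{ta}{ta+b}.\tag{21}
$$

For $b=0$, the same formula follows directly from $\Lambda_1(z)=-t/(z-1+t)$.

We also need a uniform bound. For $z=e^{\mathrm i\omega}$ with $0<\omega\le\pi$, (17) gives

$$
e^{-\mathrm i\omega/2}\frac{p_a(z)}{z-1}=(b+at)\cos\frac\omega2+\mathrm i\Big(a(2-t)\sin\frac\omega2-\frac{b\cos\omega}{2\sin(\omega/2)}\Big).
$$

The real part is at least $at/\sqrt2$ if $\omega\le\pi/2$. The imaginary part is at least $at/\sqrt2$ otherwise. Hence $|\Lambda_a|^2\le2$ on the circle.

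On the circle we have $|z-1+\sigma|^2\le|z-1|^2+\sigma^2$, and $\oint\sigma^2/|z-1+\sigma|^2=\sigma/(2-\sigma)\le\sigma$. It follows that

$$
\oint\Big|\frac{z-1}{z-1+\sigma}\Lambda_a\Big|^2\ge\oint|\Lambda_a|^2-2\sigma .
$$

Both $a$ and $ta/(ta+b)$ increase with $a$, and the mean eigenvalue of $A$ is at least $\frac12$. Parseval's identity, (21) and Chebyshev's sum inequality therefore turn (20) into

$$
1\ge(d-1)\big(t\,\bar q(t)/4-2\sigma\big).
$$

Since $(d-1)\sigma\le1$ and $d\le2(d-1)$, we get $t\,d\,\bar q(t)\le24$. If $t\ge1/\bar D$, then $d\,\bar q(t)\ge\bar D$. In all cases, $t\le24/\bar D$. $\blacksquare$

### 5.5 Proof of Theorem 3 and Corollary 3

**Part (a).** Let $\alpha=24/\sqrt d$. We first show that projection converts transverse displacement into height.

Let $x$ be the projection of a vector $\zeta$ onto $\mathcal K$. Put $w=(1,\alpha\zeta_\perp/\|\zeta_\perp\|)\in\mathcal K$, with $w=e_1$ if $\zeta_\perp=0$. Since $\mathcal K$ is a convex cone, $\langle\zeta-x,w\rangle\le0$. Therefore

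$$
[\zeta]_1+\alpha\|\zeta_\perp\|\le\langle x,w\rangle\le(1+\alpha^2)[x]_1.\tag{22}
$$

For this instance, $\widehat\nabla_uf_{i,j}(x)=uu^\top x+\frac\beta2u$. Condition on the past and on all draws of iteration $k$ except agent $i$'s direction $u=(u_1,u_\perp)$. The reflection $u_1\mapsto-u_1$ preserves the law of $u$. It changes $[\zeta_i^{k+1}]_\perp$ by a vector of length

$$
2tA_{ii}\,d\,|u_1|\,\|u_\perp\|\,\big|[\delta_{i,j}^k]_1\big| .
$$

By the triangle inequality, the conditional mean of $\|[\zeta_i^{k+1}]_\perp\|$ is at least half the mean of this length.

The variable $J=u_1^2(1-u_1^2)$ has $\mathbb EJ=\frac{d-1}{d(d+2)}$ and $\mathbb EJ^2\le\mathbb Eu_1^4=\frac3{d(d+2)}$. For $d\ge25$, Hölder's inequality gives

$$
\mathbb E\sqrt J\ge\frac{(\mathbb EJ)^{3/2}}{(\mathbb EJ^2)^{1/2}}\ge\frac{(d-1)^{3/2}}{\sqrt3\,d(d+2)}\ge\frac1{2\sqrt d}.
$$

Using $A_{ii}\ge\frac12$ and averaging over $j$, we conclude that

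$$
\mathbb E\|[\zeta_i^{k+1}]_\perp\|\ge\frac{t\sqrt d}4\,\mathbb E[\bar\delta_i^k]_1.\tag{23}
$$

Let $\mathsf x_k=\frac1n\sum_i\mathbb E[x_i^k]_1$ and $\mathsf s_k=\frac1{nm}\sum_{i,j}\mathbb E[s_{i,j}^k]_1$. The term $\frac\beta2u$ is centered, and step 6 gives $\sum_i\zeta_i^{k+1}=\sum_i(x_i^k-tg_i^k)$. Hence (22), (23) and step 4 yield

$$
(1+\alpha^2)\,\mathsf x_{k+1}\ge(1-t)\mathsf x_k+6t(\mathsf x_k-\mathsf s_k),\qquad \mathsf s_{k+1}=(1-\sigma)\mathsf s_k+\sigma\mathsf x_k .
$$

Initially $\mathsf x_0=1$ and $\mathsf s_0=0$. Suppose that $\mathsf x_k>0$ and $\mathsf s_k\le\mathsf x_k/2$. For $t\ge400/d$, we then have

$$
\mathsf x_{k+1}\ge\frac{1+2t}{1+576/d}\,\mathsf x_k\ge\Big(1+\frac1d\Big)\mathsf x_k,\qquad \mathsf s_{k+1}\le\frac{1+\sigma}2\,\mathsf x_k\le\frac{\mathsf x_{k+1}}2 .
$$

Induction gives $\mathsf x_k\ge(1+1/d)^k$. Since $x^*=0$, Jensen's inequality proves (a).

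**Part (b).** We may assume $t<2$. Add $\psi(x)=\|x\|^2/(2t)$ to the network instance of Section 5.4. Then $x^*=0$, $X^k=\zeta^k/2$, and

$$
\mathbb EV^k=(1-t')\,\mathbb E\zeta^k+t\,\phi e_1^\top,\qquad t'=\frac{1+t}2\in\Big(\frac12,\frac32\Big).
$$

The argument around (17) applies with $t'$ in place of $t$. It gives $\varrho\ge1-4/(t'\chi)\ge1-8/\chi$. $\blacksquare$

*Proof of Corollary 3.* For $\eta=1/L$, combine Theorem 1, at the stepsize of Corollary 1, with Theorem 2 and the inequality $\min\{2t/\kappa,4/(t\chi)\}\le\sqrt{8/(\kappa\chi)}$.

For $\eta=\gamma$, the condition $\varrho<1$ forces $t<400/d$. This follows from Theorem 3(a) if $d\ge25$, and from $t<2$ otherwise. Theorems 2 and 3(b) then give the lower bound.

The upper bound is [1, Theorem 1]. For $t=1/(1+10d)$, it bounds the mean squared error by

$$
C_0\Big(1-\tfrac12\min\Big\{\frac t{2\kappa},\frac\sigma4,\frac1\chi\Big\}\Big)^{k-1}+C_1\beta^2,
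$$

with $C_0,C_1$ independent of $k$ and $\beta$. Let $\beta\to0$ at each fixed $k$. $\blacksquare$

### 5.6 Proof of Theorem 4

In this proof we normalize $2L=1$. The modified components are then $1$-smooth and $\lambda$-strongly convex. A stage whose centers have average $\bar c$ has the solution $\operatorname{prox}_{h/\lambda}(\bar c)$. All stages share the seminorm $\|\cdot\|_\star$.

**Motion of the reference state.** Suppose that the matrix of centers moves by $\varsigma$ in Frobenius norm. The solution then moves by at most $\varsigma/\sqrt n$. For each $j$, the stacked component gradients at the solution move by at most $2\varsigma$. By (5), $\zeta^*$ moves by at most $3\varsigma$, and $Y^*$ by at most $2t\varsigma$. By (15) and the definition of $\tau$, the squared $\|\cdot\|_\star$-displacement of the reference state is at most

$$
\Big(\frac2t+t\chi+\frac{md}7\Big)\varsigma^2\le\frac{\varsigma^2}\tau.\tag{24}
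$$

**The exact outer step.** The Moreau envelope $h_\lambda(c)=\min_x\{h(x)+\frac\lambda2\|x-c\|^2\}$ is $\lambda$-smooth and $\theta^2\lambda$-strongly convex, with minimizer $x^*$. Moreover, $\operatorname{prox}_{h/\lambda}(c)=c-\nabla h_\lambda(c)/\lambda$. Put

$$
\mathcal L(x,x')=\Big(\frac2\lambda\big(h_\lambda(x)-h_\lambda(x^*)\big)+\|x-x^*-(1-\theta)(x'-x^*)\|^2\Big)^{1/2}.
$$

For $c=x+\frac{1-\theta}{1+\theta}(x-x')$, the standard potential inequality for Nesterov's constant-momentum method [20, Ch. 4] reads

$$
\mathcal L\big(\operatorname{prox}_{h/\lambda}(c),x\big)^2\le(1-\theta)\,\mathcal L(x,x')^2.\tag{25}
$$

Strong convexity gives $\mathcal L(x,x')\ge\theta\|x-x^*\|$. The bound $\|\nabla h_\lambda\|^2\le2\lambda(h_\lambda-h_\lambda(x^*))$ shows that $\mathcal L$ is $\sqrt2$-Lipschitz in its first argument.

**The coupled recursion.** Set $X_{-2}=C_{-1}=X_0$, and let $\bar x_r$ be the average row of $X_r$. Consider the following root mean squares:

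- $\mathsf d_r$, that of $\|X_r-X^*\|$;
- $\mathsf l_r$, that of $\sqrt n\,\mathcal L(\bar x_r,\bar x_{r-1})$;
- $\mathsf e_r$, that of the $\|\cdot\|_\star$-distance from the state at the start of stage $r$ to the reference state for $C_{r-1}$.

Inequalities (14) and (25) give

$$
\mathsf l_{r+1}\le(1-\theta/2)\,\mathsf l_r+2\mathsf e_{r+1},\qquad \mathsf d_{r+1}\le\mathsf l_{r+1}/\theta+\mathsf e_{r+1}.\tag{26}
$$

The root mean square of $\|C_r-C_{r-1}\|$ is at most $2\mathsf d_r+3\mathsf d_{r-1}+\mathsf d_{r-2}$. Apply (16) conditionally on the earlier stages. Together with (24) and the choice of $K$, it gives

$$
\mathsf e_{r+1}\le\frac{\theta^2\sqrt\tau}{800}\Big(\mathsf e_r+\frac{2\mathsf d_r+3\mathsf d_{r-1}+\mathsf d_{r-2}}{\sqrt\tau}\Big)+\frac{\sqrt n\,d\beta}{4\tau}.\tag{27}
$$

Define

$$
\mathsf b_r=(1-\theta/4)^r\max\{\mathsf l_0,\mathsf d_0,8\mathsf e_0/\theta\}+\frac{8\sqrt n\,d\beta}{\theta\tau}.
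$$

Then $\mathsf b_{r+1}\ge(1-\theta/4)\mathsf b_r\ge\frac34\mathsf b_r$. We claim that, for all $r\ge0$,

$$
\mathsf l_r\le\mathsf b_r,\qquad \mathsf e_r\le\theta\mathsf b_r/8,\qquad \mathsf d_r\le2\mathsf b_r/\theta .
$$

This holds at $r=0$. If it holds up to $r$, each of $\mathsf d_r,\mathsf d_{r-1},\mathsf d_{r-2}$ is at most $4\mathsf b_r/\theta$. Each of the two terms of (27) is then at most $\theta\mathsf b_r/32$. Hence $\mathsf e_{r+1}\le\theta\mathsf b_r/16\le\theta\mathsf b_{r+1}/8$. Now (26) gives $\mathsf l_{r+1}\le(1-3\theta/8)\mathsf b_r\le\mathsf b_{r+1}$ and $\mathsf d_{r+1}\le2\mathsf b_{r+1}/\theta$. This proves the claim.

With the stated $\beta$, we have $\mathsf d_r^2\le\epsilon$ after $\widetilde{\mathcal O}(\theta^{-1}\log(1/\epsilon))$ stages. Finally, $\theta^{-1}\le\sqrt{2\kappa/\kappa_0}$ and $K=\widetilde{\mathcal O}(md+\sqrt{\kappa_0\chi})$. Their product is $\widetilde{\mathcal O}(\sqrt{mdD\kappa}+\sqrt{\kappa\chi})$. $\blacksquare$

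## 6 Conclusion

One gossip round per iteration reduces the factor multiplying $\kappa$ from $d$ to $D$, which is determined by the return probabilities of the network. The same recursion has square-root dependence on the spectral gap. In the worst case, the ordinary proximal step loses both gains, while the proximal parameter $1/L$ keeps them.

Our lower bounds concern Algorithm 1 with a constant stepsize, not arbitrary zeroth-order methods. For $\eta=1/L$, they match the upper bound when $D=\mathcal O(\bar D)$, and we have not determined the exact factor on strongly irregular graphs. Our finite-difference floor has a larger power of $d$ than that of [1]. This affects the choice of $\beta$, but not the number of queries.

## A Technical Proofs

### A.1 Representation and Basic Estimates

*Proof of Lemma 1.* Let $V^*=\zeta^*+Y^*$. Step 5 and (5) give $V-V^*=Z-t(F+\Xi)$. Since $A\zeta^*=\zeta^*$, step 6 gives

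$$
Z^+=A(V-V^*)-A(Y-Y^*),\qquad Y^+-Y^*=B(V-V^*)+A(Y-Y^*).
$$

The columns of $Y-Y^*$ lie in $\mathbf 1^\perp$. These identities therefore become

$$
Z^+=A(V-V^*)-(AB)^{1/2}\tilde Y,\qquad\tilde Y^+=(AB)^{1/2}(V-V^*)+A\tilde Y,
$$

which is $\Gamma^+=U(V-V^*+\mathrm i\tilde Y)$. Finally, $|\upsilon|^2=a^2+ab=a$, $|\upsilon-1|^2=b^2+ab=b$, and $|\upsilon+1|\ge1$. $\blacksquare$

*Proof of Lemma 2.* Jensen's inequality and cocoercivity of the component gradients give

$$
\|\Delta\|^2\le\frac1m\sum_{i,j}\|\nabla f_{i,j}(x_i)-s_{i,j}^*\|^2\le\langle X-X^*,\Delta\rangle .
$$

This proves the last claim. It also gives $\|\Delta\|^2+\|R\|^2\le S$, and hence $\|F\|^2\le2S$.

Firm nonexpansiveness of the proximal map gives $\langle X-X^*,R\rangle\ge0$. Therefore $\langle Z,F\rangle\ge S+\langle R,\Delta\rangle\ge S/2$.

Strong convexity gives $\|X-X^*\|^2\le\kappa\langle X-X^*,\Delta\rangle$. Thus $\|Z\|^2\le2\|X-X^*\|^2+2\|R\|^2\le2\kappa S$. $\blacksquare$

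*Proof of Lemma 3.* We have $\xi_i=d\,uu^\top\delta_{i,j}-\bar\delta_i$ and $\mathbb E\,uu^\top=I/d$. Hence $\mathbb E\xi_i=0$ and

$$
\mathbb E\|\xi_i\|^2=\frac dm\sum_j\|\delta_{i,j}\|^2-\|\bar\delta_i\|^2 .
$$

Together with Jensen's inequality and step 4, this proves (6).

Independence across agents gives $\mathbb E\|\Xi\|_Q^2=\sum_iQ_{ii}\,\mathbb E\|\xi_i\|^2$. Lemma 2 gives $\frac1m\sum_{i,j}\|\delta_{i,j}\|^2\le2(S+T)$. This proves the first part of (7).

Each entry is refreshed with probability $1/m$. In that case its new error is the orthogonal sum

$$
(I-u'u'^\top)(s_{i,j}-s_{i,j}^*)+u'u'^\top\big(\nabla f_{i,j}(x_i)-s_{i,j}^*\big).
$$

Taking expected squared norms and applying Lemma 2 proves the second part. $\blacksquare$

### A.2 Estimates of the Dimension Factor

*Proof of Proposition 1.* The lower bounds and $\bar D\le D$ follow from (3). Transitivity makes the diagonal of $Q_t$ constant, so $D=\bar D$ in that case. We use the elementary inequalities

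$$
\frac t{t+b}-t\le\frac{ta}{ta+b}\le\frac t{t+b}.\tag{28}
$$

They give $q(t)\le1/n+t\chi$, and hence $D\le2\max\{d/n,\sqrt{d\chi}\}$. This also settles the case $\chi=\mathcal O(1)$.

For the bound involving $w_{\min}$, we use a standard path argument. Let $\phi$ be the $i$-th column of $(tI+B)^{-1}$. Then $[Q_t]_{ii}\le t\phi_i$ and $\phi_i=t\|\phi\|^2+\phi^\top B\phi$. Choose $\ell$ with $\phi_\ell^2\le\|\phi\|^2/n$, and a simple path from $i$ to $\ell$. Summing over its edges $\{u,v\}$ and applying Cauchy–Schwarz, we get

$$
\phi_i^2-\phi_\ell^2\le\sum|\phi_u-\phi_v|\,|\phi_u+\phi_v|\le2\|\phi\|\sqrt{\frac{2\phi^\top B\phi}{w_{\min}}}\le\phi_i\sqrt{\frac2{t\,w_{\min}}}.
$$

Since $\phi_\ell^2\le\phi_i/(tn)$, it follows that

$$
q(t)\le\frac1n+\sqrt{\frac{2t}{w_{\min}}}.\tag{29}
$$

Putting $t=1/D$ gives $D\le2\max\{d/n,\ d^{2/3}w_{\min}^{-1/3}\}$.

By (3) and (28), $\bar q(t)$ is within a factor $3$ of the mean of $t/(t+b)$ over the spectrum of $B$. On $\mathbb Z_N^r$ with $N\ge3$, the eigenvalues are

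$$
b=\frac1{2r+1}\sum_{p=1}^r\Big(1-\cos\frac{2\pi k_p}N\Big)\asymp\frac{\|k\|_\infty^2}{N^2},\qquad k\in\mathbb Z^r\cap(-N/2,N/2]^r .
$$

There are $\Theta(l^{r-1})$ indices with $\|k\|_\infty=l$. Splitting the resulting sum at $l=N\sqrt t$ gives

$$
\bar q(t)\asymp\frac1n+\frac1{N^r}\sum_{1\le l\le N/2}\frac{t\,l^{r-1}}{t+l^2/N^2}\asymp\frac1n+\begin{cases}\sqrt t,&r=1,\\ t\log(e/t),&r=2,\\ t,&r\ge3.\end{cases}
$$

On a path with $n\ge3$, the eigenvalues are $\frac13(1-\cos(\pi l/n))$ for $0\le l<n$. The estimate for $r=1$ therefore holds for $\bar q$, and (29) gives the same order for $q$.

Substituting these estimates in Definition 1 proves the table. For $r=2$, we use $\log(eD)\asymp\log d$, which follows from $\sqrt{d/2}\le D\le d$. $\blacksquare$
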